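# A Short Proof for Pure Stationary Strategies in Multi-Objective MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one pure stationary strategy can meet several expected reward bounds in a finite Markov decision process with rational data and non-negative rewards. Delgrange, Katoen, Quatmann, and Randour proved that this problem is NP-complete already for two objectives, and expressed it as a mixed integer linear program (MILP) of polynomial size. Most of their argument concerns end components and infinite rewards. We give a short proof of their result through a different encoding, based on the classical equations for gain and bias. A single argument covers multichain models and infinite expected rewards, and the graph of the model is never analyzed. The only integer variables are those that describe the strategy.

## 1 Introduction

*Multi-objective MDPs.* A Markov decision process (MDP) describes a controller that acts in a random environment [14]. When several quantities matter, one asks for a strategy that meets a bound on each of them. For unrestricted strategies, such questions are handled by linear programming [9, 10].

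*Simple strategies.* The strategies obtained in this way may randomize and use memory. A *pure stationary* strategy fixes one action per state. Delgrange, Katoen, Quatmann, and Randour [7] studied multi-objective MDPs under this restriction.

*Problem statement.* We are given a finite MDP with states $S$ and actions $\mathit{Act}$, and $\ell$ upper or lower bounds on expected rewards. Each reward is non-negative and is accumulated until its own goal set is reached. All finite input numbers are rational. The *achievability* problem asks whether a pure stationary strategy meets all the bounds.

The main result of [7] has two parts. First, the problem is NP-complete, even for $\ell=2$. Second, it has an exact polynomial-size MILP encoding in which binary variables select the strategy. The basic encoding has $O(|S|\,|\mathit{Act}|\,\ell)$ variables, and a variant for total rewards has $O(|S|\,|\mathit{Act}|+\ell)$.

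The work lies in the second part, which [7] establishes in stages:

- Bellman inequalities treat MDPs with a single end component and finite rewards.
- For multichain MDPs, these inequalities have spurious solutions. They are excluded by further binary variables and an auxiliary flow problem for each objective and each relevant maximal end component. This uses a lemma from [10].
- Infinite rewards need a preprocessing step and another family of constraints.
- The constants in the program come from an elimination of end components and the bounds of [2].

*Contributions.* We replace these stages by one lemma. For the transition matrix $Q$ of a fixed strategy and the initial distribution $\delta$, the equations

$$z(I-Q)=0,\qquad z+y(I-Q)=\delta,\qquad y=u(I-Q)$$

always have a solution, and every solution gives the expected reward, finite or not (Lemma 1). Membership in NP follows at once. The MILP consists of the same equations with one variable per state-action pair, and Cramer's rule supplies its constants.

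The encoding is exact for all instances, including those with mixed upper and lower bounds, different goal sets, and infinite thresholds (Theorem 2). It meets both variable counts above (Proposition 1). In particular, the smaller count holds for maximizing total reward objectives with possibly infinite values, a case left open in [7, App. C].

Our constraints differ from those of [7], and we do not re-verify the latter. The hardness reduction was already short, and we repeat it for completeness. Beyond elementary linear algebra and probability, we use two known facts: subset sum is NP-hard [11], and rational systems of linear equations can be solved in polynomial time [16, Ch. 3].

*Related work.* The three equations are the row-vector form of the evaluation equations for gain and bias, which go back to Blackwell [3] and to Miller and Veinott [13]. The relation between bias and total reward is also classical [14, Chs. 8 and 10]. Lemma 1 is thus known in substance, although we prove it in full. Our contribution is to use it in place of the end component analysis.

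The first two equations occur in the multichain linear program of Hordijk and Kallenberg [12]. Related flow constraints are used in [4] in an MILP for memoryless strategies with mean-payoff objectives. Coupling flow variables to binary action variables is the device of Dolgov and Durfee [8] for discounted rewards, and it is also used in [7]. NP-hardness for pure stationary strategies with discounted rewards is due to [5].

The later treatments of spurious solutions that we know remain graph-based. They use ranking functions [6], certified end component decompositions [1], or ranking variables inside the end components of an MILP [17]. Multi-objective verification is also the subject of the dissertation [15], whose text we have not been able to consult.

## 2 Preliminaries

We write $[c]$ for the truth value, $0$ or $1$, of a condition $c$. A square matrix is *substochastic* if its entries are non-negative and its row sums are at most $1$. Powers of a substochastic matrix are substochastic.

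### 2.1 Markov Decision Processes and Strategies

**Definition 1 (MDP).** An *MDP* $\mathcal M=\langle S,\mathit{Act},\mathbf P,s_I\rangle$ consists of finite sets $S$ and $\mathit{Act}$, an initial state $s_I\in S$, and probabilities $\mathbf P(s,\alpha,s')\in[0,1]$. Each sum $\sum_{s'}\mathbf P(s,\alpha,s')$ is $0$ or $1$. The actions for which it is $1$ form the set $\mathit{Act}(s)$, which must be non-empty.

Whenever we range over pairs $(s,\alpha)$, we mean those with $\alpha\in\mathit{Act}(s)$.

**Definition 2 (Pure stationary strategy).** A *pure stationary strategy* is a map $\sigma\colon S\to\mathit{Act}$ with $\sigma(s)\in\mathit{Act}(s)$ for all $s$.

Such a strategy induces a Markov chain $X_0=s_I,X_1,X_2,\dots$ with transition probabilities $\mathbf P(s,\sigma(s),s')$.

### 2.2 Objectives

An *objective* $\mathbb E_\sim(\mathbf R\lozenge G)$ consists of a reward structure $\mathbf R\colon S\times\mathit{Act}\times S\to\mathbb R_{\ge0}$, a goal set $G\subseteq S$, and a relation ${\sim}\in\{\ge,\le\}$. It is *maximizing* for $\ge$ and *minimizing* for $\le$. Its *value* under $\sigma$ is

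$$\mathrm E\Big(\sum_{k\ge0}\,[X_0,\dots,X_k\notin G]\cdot\mathbf R(X_k,\sigma(X_k),X_{k+1})\Big)\in[0,\infty].$$

As in [7], a path that never visits $G$ contributes all of its reward. The case $G=\emptyset$ is a *total reward objective*. The case $\mathbf R(s,\alpha,s')=[s'\in G]$ is a *reachability objective*. For $s_I\notin G$, its value is the probability of visiting $G$.

**Definition 3 (Achievability).** A *query* $\mathcal Q$ is a tuple of objectives $\mathbb E_{\sim_j}(\mathbf R_j\lozenge G_j)$ for $1\le j\le\ell$. Let $v_j^\sigma$ be the value of objective $j$ under $\sigma$. The strategy $\sigma$ *achieves* a point $\vec p\in(\mathbb R\cup\{\infty\})^\ell$ if $v_j^\sigma\sim_j p_j$ for all $j$. The set of points achieved by pure stationary strategies is $\mathit{Ach}^{\mathcal M}_{\mathrm{PS}}(\mathcal Q)$.

To express values by matrices, we delete the transitions that start in a goal state. Put

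$$\mathbf P_G(s,\alpha,s')=[s\notin G]\cdot\mathbf P(s,\alpha,s'),\qquad r_j(s,\alpha)=\sum_{s'}\mathbf P_{G_j}(s,\alpha,s')\,\mathbf R_j(s,\alpha,s').$$

Let $Q_G^\sigma$ be the substochastic matrix with entries $\mathbf P_G(s,\sigma(s),s')$. Let $r_j^\sigma$ be the column vector with entries $r_j(s,\sigma(s))$, and let $\delta$ be the row vector with entries $[s=s_I]$. Entry $s$ of $\delta(Q_G^\sigma)^k$ is the probability that $X_k=s$ and $X_0,\dots,X_{k-1}\notin G$. Monotone convergence therefore gives

$$v_j^\sigma=\sum_{k\ge0}\delta\,(Q_{G_j}^\sigma)^k\,r_j^\sigma.\tag{V}$$

## 3 Deciding Achievability

> **Pure Stationary Multi-objective Achievability (PSMA)**
>
> **Input:** An MDP $\mathcal M$, a query $\mathcal Q$, and a point $\vec p$. All finite numbers are rational and written in binary.
>
> **Output:** Whether $\vec p\in\mathit{Ach}^{\mathcal M}_{\mathrm{PS}}(\mathcal Q)$.

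We first evaluate the series (V) for a fixed strategy. Both the complexity bound and the encoding rest on this step.

### 3.1 Evaluating a Strategy

**Lemma 1.** *Let $Q$ be a substochastic $n\times n$ matrix, let $A=I-Q$, and let $\delta\ge0$ be a row vector. Consider the following system in row vectors $z,y,u\in\mathbb R^n$:*

$$zA=0,\qquad z+yA=\delta,\qquad y=uA.\tag{E}$$

*(a) The system has a solution.*

*(b) For every solution and every column vector $r\ge0$, we have $zr\ge0$ and*

$$\sum_{k\ge0}\delta Q^kr=\begin{cases}yr&\text{if }zr=0,\\ \infty&\text{if }zr>0.\end{cases}$$

*Proof.* Let $T_N=I+Q+\dots+Q^{N-1}$. For row vectors $x$ and $w$:

- (i) If $xA=0$, then $xT_N=Nx$.
- (ii) If $x=wA$, then $xT_N=w-wQ^N$, which is bounded in $N$.

(a) By (i) and (ii), the kernel and the image of $x\mapsto xA$ meet only in $0$. Their dimensions add up to $n$, so together they span $\mathbb R^n$. Write $\delta=z+wA$ with $zA=0$, and then $w=z'+uA$ with $z'A=0$. For $y=uA$ we get $yA=wA$, so (E) holds.

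(b) Let $v$ be the sum of the series. Multiplying $\delta=z+yA$ by $T_Nr$ gives its partial sums

$$\delta T_Nr=N\cdot zr+yr-yQ^Nr.$$

The left side is non-negative, and the last two terms are bounded. Hence $zr\ge0$, and $v=\infty$ exactly when $zr>0$.

If $zr=0$, the same identity shows that the sequence $yQ^Nr$ converges to $yr-v$. The partial sums of this sequence are $yT_Nr$. They are bounded by (ii), because $y=uA$. A convergent sequence with bounded partial sums has limit $0$, so $v=yr$. ∎

*Example 1.* Take two states $s_0=s_I$ and $s_1$, and let $G=\emptyset$. At $s_0$, action $\alpha$ loops and action $\beta$ moves to $s_1$, both with reward $0$. State $s_1$ loops with reward $1$. Thus $r=(0,1)^{\mathsf T}$ for both strategies.

Choosing $\alpha$ gives $A=0$. Then (E) forces $z=(1,0)$ and $y=0$, so the value is $0$. Without the third equation, $y$ would be arbitrary and could claim reward from the unreachable loop at $s_1$.

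Choosing $\beta$ gives $z=(0,1)$ and $y=(1,-1)$. Now $zr=1$, so the value is infinite. This case also shows that the unknowns must be allowed to be negative.

### 3.2 Complexity Results

**Theorem 1.** *PSMA is NP-complete. It is NP-hard already for two reachability objectives, and for two total reward objectives.*

*Proof.* For membership, guess $\sigma$. For each $j$, solve (E) with $Q=Q^\sigma_{G_j}$ in polynomial time. By (V) and Lemma 1, the solution gives $v_j^\sigma$, which we compare with $p_j$.

For hardness, we recall the reduction of [7]. Subset sum asks whether some of the given positive integers $c_1,\dots,c_k$ add up to a given integer $b$. Let $C=\sum_ic_i$. The initial state has one action, which leads to state $s_i$ with probability $c_i/C$. At $s_i$, the strategy chooses to move to one of two absorbing states $t_1$ and $t_2$.

Let $J$ be the set of indices sent to $t_1$, and let $q=\sum_{i\in J}c_i/C$. Then $t_1$ is reached with probability $q$, and $t_2$ with probability $1-q$. The lower bounds $b/C$ and $1-b/C$ are both met exactly when $\sum_{i\in J}c_i=b$. The same two values arise as total rewards for $\mathbf R_j(s,\alpha,s')=[s\ne t_j\text{ and }s'=t_j]$. ∎

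### 3.3 A Mixed Integer Linear Programming Encoding

An MILP feasibility instance is a finite system of non-strict linear constraints with rational coefficients, in which some variables must be integers. We let binary variables select the strategy and impose (E) for the selected strategy. This requires a bound on the size of one solution of (E), which the usual determinant estimate provides.

**Lemma 2.** *In Lemma 1, let $\delta$ be a standard unit vector, and let $d$ be a positive integer such that $dQ$ is integral. Put $M=(3d)^{3n}$. Then (E) has a solution whose entries lie in $[-M,M]$ and have a common denominator of at most $M$.*

*Proof.* After multiplication by $d$, the system reads

$$(z,y,u)\,B=(0,d\delta,0),\qquad B=d\begin{pmatrix}A&I&0\\0&A&I\\0&0&-A\end{pmatrix}.$$

The rows of $B$ and the right-hand side are integer vectors of $1$-norm at most $3d$. The absolute value of a determinant is at most the product of the $1$-norms of its rows. So every minor formed from these vectors is an integer in $[-M,M]$.

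Choose a non-singular square submatrix of $B$ of maximal order, and set the unknowns outside its rows to $0$. The rows of $B$ that remain span its row space, so by Lemma 1(a) the system still has a solution. By Cramer's rule, each remaining unknown is, up to sign, one of the above minors divided by the determinant of the chosen submatrix. ∎

Fix an instance of PSMA, and let $\mathcal G=\{G_1,\dots,G_\ell\}$ be the set of its distinct goal sets. Let $d$ be the product of the denominators of all numbers $\mathbf P(s,\alpha,s')$ and $r_j(s,\alpha)$. We use the constants

$$M=(3d)^{3|S|},\qquad U_j=M\sum_{s,\alpha}r_j(s,\alpha),\qquad K_j=dM\,(U_j+|p_j|),$$

where $K_j$ is needed only for finite $p_j$.

For each pair $(s,\alpha)$ there is a binary variable $a_{s,\alpha}$. For each pair and each $G\in\mathcal G$ there are real variables $z^G_{s,\alpha}$, $y^G_{s,\alpha}$, and $u^G_{s,\alpha}$. For $x\in\{z^G,y^G,u^G\}$ we abbreviate

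$$x_s=\sum_\alpha x_{s,\alpha},\qquad \mathrm{net}^G_s(x)=x_s-\sum_{s',\alpha}x_{s',\alpha}\,\mathbf P_G(s',\alpha,s).$$

For each objective $j$ we abbreviate

$$g_j=\sum_{s,\alpha}z^{G_j}_{s,\alpha}\,r_j(s,\alpha),\qquad h_j=\sum_{s,\alpha}y^{G_j}_{s,\alpha}\,r_j(s,\alpha).$$

All four expressions are linear in the variables. Fig. 1 lists the constraints. A minimizing objective with $p_j=\infty$ is met by every strategy, so it has no threshold constraint.

$$
\begin{array}{llr}
\textit{For all } s\in S\textit{:}&&\\
& a_{s,\alpha}\in\{0,1\}\ \text{ for all }\alpha,\qquad \sum_\alpha a_{s,\alpha}=1&(1)\\[6pt]
\textit{For all } G\in\mathcal G,\ s\in S\textit{:}&&\\
& -M a_{s,\alpha}\le x_{s,\alpha}\le M a_{s,\alpha}\ \text{ for all }\alpha\text{ and }x\in\{z^G,y^G,u^G\}&(2)\\
& \mathrm{net}^G_s(z^G)=0&(3)\\
& z^G_s+\mathrm{net}^G_s(y^G)=[s=s_I]&(4)\\
& y^G_s=\mathrm{net}^G_s(u^G)&(5)\\[6pt]
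\textit{For all objectives } j\textit{:}&&\\
\quad\text{minimizing, }p_j<\infty & g_j=0,\qquad h_j\le p_j&(6)\\
\quad\text{maximizing, }p_j<\infty & h_j+K_j\,g_j\ge p_j&(7)\\
\quad\text{maximizing, }p_j=\infty & dM\,g_j\ge1&(8)
\end{array}
$$

**Fig. 1.** MILP encoding for an arbitrary instance of PSMA.

**Theorem 2.** *For every instance of PSMA, a pure stationary strategy $\sigma$ achieves $\vec p$ iff the constraints in Fig. 1 have a solution with $a_{s,\alpha}=[\alpha=\sigma(s)]$ for all $(s,\alpha)$. In particular, they are feasible iff $\vec p\in\mathit{Ach}^{\mathcal M}_{\mathrm{PS}}(\mathcal Q)$.*

*Proof.* The solutions of Line 1 are exactly the assignments $a_{s,\alpha}=[\alpha=\sigma(s)]$ for pure stationary $\sigma$. Fix one of them.

Line 2 then says that $x_{s,\alpha}=0$ for $\alpha\ne\sigma(s)$, and that $x_s=x_{s,\sigma(s)}$ lies in $[-M,M]$. So we may identify $x$ with the row vector $(x_s)_{s\in S}$, and $\mathrm{net}^G_s(x)$ is entry $s$ of $x(I-Q_G^\sigma)$. Lines 2–5 thus state that $(z^G,y^G,u^G)$ solves (E) for $Q_G^\sigma$ and has entries in $[-M,M]$. Moreover, $g_j=z^{G_j}r_j^\sigma$ and $h_j=y^{G_j}r_j^\sigma$. By (V) and Lemma 1, every solution of these lines satisfies, for each $j$,

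$$\text{either}\quad g_j=0\ \text{ and }\ v_j^\sigma=h_j,\qquad\text{or}\quad g_j>0\ \text{ and }\ v_j^\sigma=\infty.\tag{$*$}$$

Suppose that all constraints hold. By $(*)$, Line 6 gives $v_j^\sigma=h_j\le p_j$. Line 7 gives $v_j^\sigma=h_j\ge p_j$ or $v_j^\sigma=\infty$. Line 8 gives $v_j^\sigma=\infty$. Hence $\sigma$ achieves $\vec p$.

Conversely, suppose that $\sigma$ achieves $\vec p$. For each $G\in\mathcal G$, take the solution of (E) for $Q_G^\sigma$ given by Lemma 2. This satisfies Lines 2–5. Now consider an objective $j$.

- If $v_j^\sigma<\infty$, then Line 8 does not apply, since $\sigma$ achieves $\vec p$. By $(*)$ we have $g_j=0$ and $h_j=v_j^\sigma\sim_jp_j$. So Line 6 or Line 7 holds whenever it applies.
- If $v_j^\sigma=\infty$, then Line 6 does not apply, for the same reason. By $(*)$, the number $g_j$ is positive. Its denominator is at most $dM$, so $dM\,g_j\ge1$, which is Line 8. Also $h_j\ge-U_j$. For finite $p_j$ this gives $h_j+K_jg_j\ge-U_j+(U_j+|p_j|)\ge p_j$, which is Line 7. ∎

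**Proposition 1.** *Let $m=\sum_s|\mathit{Act}(s)|$. The encoding has $m$ binary variables, $3m|\mathcal G|$ real variables, and $O(m|\mathcal G|+\ell)$ constraints. It can be constructed in polynomial time. The number of variables is $O(|S|\,|\mathit{Act}|\,\ell)$ in general, and $O(|S|\,|\mathit{Act}|)$ if all objectives are total reward objectives.*

*Proof.* The counts can be read from Fig. 1. We have $|\mathcal G|\le\ell$ in general, and $\mathcal G=\{\emptyset\}$ for total rewards. The numbers $r_j(s,\alpha)$ and $d$ have polynomially many bits. Since $\log M=3|S|\log(3d)$, so do $M$, $U_j$, and $K_j$. ∎

*Remark 1.* The values of $M$ and $K_j$ matter only in the converse direction of the proof of Theorem 2. With any other positive constants, a solution still describes a strategy that achieves $\vec p$, although some such strategies may be missed.

## 4 Pareto Fronts and Bounded Memory

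The Pareto approximation of [7, Sect. 4] assumes finite rewards. It repeatedly optimizes a linear function of the values over a polyhedral region. The encoding supports such calls directly.

**Corollary 1.** *Suppose that $v_j^\sigma<\infty$ for all $j$ and all pure stationary $\sigma$. Then the vectors $(h_1,\dots,h_\ell)$ given by solutions of Lines 1–5 are exactly the value vectors $(v_1^\sigma,\dots,v_\ell^\sigma)$ of pure stationary strategies.*

*Proof.* By Lemma 2, every $\sigma$ extends to a solution of Lines 1–5. By $(*)$, every solution has $h_j=v_j^\sigma$ for the strategy $\sigma$ that it encodes. ∎

Pure strategies with bounded memory are reduced in [7, Sect. 5] to pure stationary strategies of a product MDP. Theorem 2 places no condition on the structure of the MDP, so it applies to that product as well.

## 5 Conclusion

Three linear equations determine the expected reward of a pure stationary strategy in any finite MDP with non-negative rewards. For rational inputs, they give membership in NP and, with one determinant estimate, an exact MILP encoding of polynomial size. The simplification concerns the construction and its proof. The constant $M$ is a crude worst-case bound that would be unsuitable for floating-point solvers on large models. We have run no experiments and make no claim about solving times.

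## References

1. Baier, C., Chau, C., Drobitko, V., Jantsch, S., Klüppelholz, S.: Certificates and witnesses for multi-objective ω-regular queries in Markov decision processes. arXiv:2508.17859 (2025)
2. Baier, C., Klein, J., Leuschner, L., Parker, D., Wunderlich, S.: Ensuring the reliability of your model checker: Interval iteration for Markov decision processes. In: CAV (2017)
3. Blackwell, D.: Discrete dynamic programming. Ann. Math. Statist. 33 (1962)
4. Brázdil, T., Chatterjee, K., Forejt, V., Kučera, A.: MultiGain: A controller synthesis tool for MDPs with multiple mean-payoff objectives. In: TACAS (2015). arXiv:1501.03093
5. Chatterjee, K., Majumdar, R., Henzinger, T.A.: Markov decision processes with multiple objectives. In: STACS (2006)
6. Chatterjee, K., Quatmann, T., Schäffeler, M., Weininger, M., Winkler, T., Zilken, D.: Fixed point certificates for reachability and expected rewards in MDPs. In: TACAS (2025). arXiv:2501.11467
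7. Delgrange, F., Katoen, J.-P., Quatmann, T., Randour, M.: Simple strategies in multi-objective MDPs. In: TACAS (2020). Technical report: arXiv:1910.11024
8. Dolgov, D., Durfee, E.: Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors. In: IJCAI (2005)
9. Etessami, K., Kwiatkowska, M., Vardi, M.Y., Yannakakis, M.: Multi-objective model checking of Markov decision processes. Log. Methods Comput. Sci. 4(4) (2008)
10. Forejt, V., Kwiatkowska, M., Norman, G., Parker, D., Qu, H.: Quantitative multi-objective verification for probabilistic systems. In: TACAS (2011)
11. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
12. Hordijk, A., Kallenberg, L.C.M.: Linear programming and Markov decision chains. Management Sci. 25 (1979)
13. Miller, B.L., Veinott, A.F.: Discrete dynamic programming with a small interest rate. Ann. Math. Statist. 40 (1969)
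14. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
15. Quatmann, T.: Verification of multi-objective Markov models. Dissertation, RWTH Aachen University (2023)
16. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
17. Actions have consequences: Policy causality in MDPs. arXiv:2612.16628 (2026)
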